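# The minimal partition of the cube

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the partitions of a cube into six phases, each prescribed on one face, which have the least interface area. They are the three rotated copies of the classical soap film with a small rounded square at its centre. The local convex envelope of Chambolle, Cremers and Pock is exact for this problem. Hence the film has a paired calibration, and the relaxed minimizers turn out to be precisely the convex combinations of the three films. For a box with a square base and a height smaller than its width, the relaxation is also exact and the minimizer is unique.

## 1 Introduction

### 1.1 Contribution

We prove that the soap film which forms on a cubical frame has the least area among all surfaces separating the six faces. This film has been known experimentally since Plateau [14]. It consists of a central rounded square, four flat sheets and eight curved sheets. They meet along curved triple lines and at four tetrahedral points.

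The cone over the edges of the cube is not minimizing [16], although its analogues in dimensions $d\ge4$ are [3]. The latter fact is proved with the paired calibrations of Brakke [3, 5] and Lawlor and Morgan [11]. Huff constructed curved films spanning rectangular prisms and tetrahedra by conformal methods [9, 10], and Brakke computed approximate calibrations for several frames [4]. Local minimality is known for curved triple junctions [12] and for planar networks [7, 15]. We are not aware of an earlier proof that the film in the cube is a global minimizer.

Chambolle, Cremers and Pock [6] showed that paired calibrations are dual to the tightest local convex relaxation of the partition problem. This relaxation is accurate up to a factor 2 [13], but it is not always exact. For the cube, with a slight anisotropy added to break the symmetry, they computed an almost binary solution resembling the physical film [6, Fig. 11]. We show that the relaxation is indeed exact for the cube, and we find all its minimizers.

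There are two difficulties. The curved sheets have no elementary formula, and three rotated films are tied, so that one lower bound must be sharp on all three. Our main observation is that the local convex envelope dominates a sum of three *scalar* anisotropic total variations, one for each pair of opposite faces, with no loss on the films. We solve each scalar problem exactly. Each one gains energy by joining its two faces through the centre of the cube. An inequality on marginals then shows that the three together can collect this gain only once.

### 1.2 The six-phase problem

We write points as $(x_1,x_2,x_3)=(x,y,z)$. Let $Q=(-1,1)^2$ and $\Omega=Q\times(-H,H)$, with $0<H\le1$. The labels are $\pm1,\pm2,\pm3$. The boundary datum $\mathbf v^0$ gives the label $\pm i$ to the face with outer normal $n=\pm e_i$.

Let $\mathcal S$ be the set of $\mathbf v\in BV(\Omega;[0,1]^6)$ with $\sum_l v_l=1$. The relaxed Dirichlet problem [6, (33)] is

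$$\min_{\mathbf v\in\mathcal S}\ \bar J(\mathbf v),\qquad \bar J(\mathbf v)=\int_{\bar\Omega}\Psi(\bar D\mathbf v),\tag{1}$$

where $\bar D\mathbf v=D\mathbf v+(\mathbf v^0-\mathbf v)\otimes n\,\mathcal H^2\llcorner\partial\Omega$ and

$$\Psi(\mathbf p)=\sup_{\xi\in K}\sum_l\xi_l\cdot p_l,\qquad K=\{\xi\in(\mathbb R^3)^6:\ |\xi_l-\xi_{l'}|\le1\ \text{ for all } l,l'\}.$$

For a partition, $\bar J$ is the area of the interfaces plus the area of the part of $\partial\Omega$ where the datum is not attained.

**Theorem 1.1.** *Let $0<H\le1$. There is a Lipschitz function $f:\bar Q\to[0,H]$ for which the partition*

$$E_{\pm3}=\{\pm z>f\},\quad E_{\pm1}=\{\pm x>|y|,\ |z|<f\},\quad E_{\pm2}=\{\pm y>|x|,\ |z|<f\}\tag{2}$$

*solves (1). The function $f$ has the symmetries of the square, equals $H$ on $\partial Q$, and vanishes exactly on a rounded square. Away from that square and from the diagonals, its graph is a minimal surface. Moreover:*

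1. *If $H<1$, this partition is the only solution of (1).*
2. *If $H=1$, the solutions of (1) are exactly the convex combinations of this partition and of the two obtained by exchanging the axes. In particular, the cube has exactly three minimal partitions.*

**Corollary 1.2.** *For $0<H\le1$, the partition (2) has a paired calibration. If $Z\subset\bar\Omega$ is closed and no component of $\bar\Omega\setminus Z$ meets two faces, then $\mathcal H^2(Z)$ is at least the interface area of (2).*

We make no claim about taller boxes, or about films which cling to the frame without separating its faces.

### 1.3 Outline

Section 2 introduces an anisotropic perimeter, and Section 3 bounds $\bar J$ from below by three copies of it. Section 4 solves the resulting scalar problem. Section 5 proves the inequality which couples the three copies, and Section 6 proves the theorem. The curved sheets are constructed in Appendix A. That construction follows the method used by Huff [9, 10], and we claim no novelty for the existence of the film. We include it because we need a family of contact angles and precise bounds on the normals.

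## 2 Preliminaries

We use the standard theory of $BV$ functions, traces and slicing [1]. Throughout,

$$c=1/\sqrt2,\qquad \beta=c-\tfrac12,\qquad\text{so that}\quad 1+2\beta=\sqrt2 .$$

### 2.1 A convex body

Let

$$L=\Big\{\omega\in\mathbb R^3:\ |\omega|^2+|\omega_3|+\sqrt2\max(|\omega_1|,|\omega_2|)\le\tfrac14\Big\},\tag{3}$$

and let $h(p)=\max_{\omega\in L}\omega\cdot p$. The body $L$ is the intersection of the eight unit balls centred at $\pm ce_j\pm\frac12e_3$, $j=1,2$. It is invariant under the coordinate reflections and under the exchange of $\omega_1$ and $\omega_2$.

For $\omega\in L$ and $j=1,2$ we have $(|\omega_3|+\frac12)^2+(|\omega_j|+c)^2\le1$. The Cauchy–Schwarz inequality gives

$$|\omega_3|+\max(|\omega_1|,|\omega_2|)\le\beta .\tag{4}$$

Since $\beta e_3\in L$, it follows that $h(t,0,1)=\beta$ for $|t|\le1$.

Consider the curvilinear triangle

$$G=\{\nu\in\mathbb S^2:\ \nu_3\ge\tfrac12,\ \ \nu_1+c\le\nu_2\le0\},$$

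and set $\omega(\nu)=\nu+ce_1-\frac12e_3$. For $\nu\in G$, the vector $\omega=\omega(\nu)$ satisfies $\omega_3\ge0$ and $\omega_1\le\omega_2\le0$. The farthest of the eight centres is therefore $ce_1-\frac12e_3$, and it lies at distance 1. Hence

$$\omega(\nu)\in L,\qquad h(\nu)=\omega(\nu)\cdot\nu\qquad(\nu\in G).\tag{5}$$

If $\nu$ is interior to $G$, only one ball is active, and $\nu$ is the only outer unit normal to $L$ at $\omega(\nu)$.

One vertex of $G$ is $\nu^*=(-c,0,c)$, for which $\omega(\nu^*)=\beta e_3$. At all other points of $G$,

$$-\nu_1>\nu_3,\qquad \omega_3(\nu)-\omega_1(\nu)<\beta .\tag{6}$$

The curve $\omega(\nu)$, $\nu_2=0$, leaves $\beta e_3$ in the direction $-(1,0,1)$. Using the symmetries of $L$, we obtain

$$h(p)=\beta p_3\quad\Longrightarrow\quad|p_1|\le p_3\ \text{ and }\ |p_2|\le p_3 .\tag{7}$$

Finally, on $G$ we have $|\nu_1|-|\nu_2|\ge c$ and $\nu_1^2+\nu_2^2\le\frac34$, hence $|\nu_1|+|\nu_2|\le1$. Therefore

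$$|\nu_2|\le\sigma|\nu_1|,\qquad\sigma=\frac{1-c}{1+c}=3-2\sqrt2<\frac15 .\tag{8}$$

### 2.2 An anisotropic perimeter

Let $\psi^0$ equal 1 on the top and bottom of $\Omega$, and 0 on its sides. For $\psi\in BV(\Omega;[0,1])$ put

$$P(\psi)=\int_{\bar\Omega}h(\bar D\psi),\qquad\bar D\psi=D\psi+(\psi^0-\psi)\,n\,\mathcal H^2\llcorner\partial\Omega .$$

We write $P(A)=P(\chi_A)$. This functional is lower semicontinuous. It satisfies the coarea formula and the inequality $P(A\cap A')+P(A\cup A')\le P(A)+P(A')$.

The *contact set* $S(A)\subset Q$ consists of the points whose whole vertical segment lies in $A$, up to a null set. For $f\in BV(Q;[0,H])$, we call $A_f=\{|z|>f\}$ a *graph set*. Its contact set is $\{f=0\}$, and both of its traces on $\{z=0\}$ equal $\chi_{\{f=0\}}$.

We need the following form of Steiner symmetrization.

**Lemma 2.1.** *For every set $A$ of finite perimeter there is a graph set $A_f$ with $S(A_f)=S(A)$ and $P(A_f)\le P(A)$.*

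*Proof.* Let $C=\Omega\setminus A$, and let $2f$ be the length of its vertical sections. Then

$$P(A)=\int_{Q\times\mathbb R}h(D\chi_C)+2h(e_1)\int_{\partial Q}(H-f).$$

Let $\omega=(\omega',\omega_3)\in C_c(Q;L)$ with $\omega_3\ge0$. By symmetry of $L$, we have $h(p)\ge\omega'\cdot p'+\omega_3|p_3|$. Slicing gives

$$\int_{Q\times\mathbb R}h(D\chi_C)\ge2\int_Q\omega'\cdot Df+2\int_{\{f>0\}}\omega_3 .$$

The supremum of the right-hand side over $\omega$ is the $h$-perimeter of $\{|z|<f\}$ in $Q\times\mathbb R$. ∎

## 3 Splitting the local convex envelope

Let $L^i$ be obtained from $L$ by exchanging the axes $i$ and $3$, and let $h_i$ be its support function.

**Lemma 3.1.** *Choose any $\omega^i\in L^i$, $i=1,2,3$, and put $\xi_{\pm i}=\omega^i\pm\frac12e_i$. Then $\xi\in K$. Moreover, for $i\ne j$:*

1. *if $\omega^i\cdot e_i=\omega^j\cdot e_j=0$, all four distances $|\xi_{\pm i}-\xi_{\pm j}|$ are less than 1;*
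2. *if $\omega^i\cdot e_i>0$, then $|\xi_{-i}-\xi_{\pm j}|<1$.*

*Proof.* Opposite labels are at distance 1. For the others we may take $i=3$ and $j=1$. Let $a$ and $b$ be the vectors of absolute values of the coordinates of $\omega^3$ and $\omega^1$. Put $s=\max(a_1,a_2)$ and $t=\max(b_2,b_3)$. For any choice of signs,

$$|\xi_{\pm3}-\xi_{\pm1}|^2\le(a_1+b_1+\tfrac12)^2+(a_2+b_2)^2+(a_3+b_3+\tfrac12)^2 .\tag{9}$$

The right-hand side equals $\frac12+(|a|^2+a_3)+(|b|^2+b_1)+a_1+b_3+2a\cdot b$. By (3), it is at most

$$1-2\beta(s+t)+2(sb_1+st+ta_3).$$

By (4), $a_3\le\beta-s$ and $b_1\le\beta-t$. So the right-hand side of (9) is at most $1-2st\le1$.

In case 1 we have $a_3=b_1=0$, and (3) gives $s,t<0.16$. Then (9) is at most $2(0.66)^2+(0.32)^2<1$. In case 2, for the label $-3$, the quantity $a_3+\frac12$ in (9) can be replaced by the strictly smaller $\frac12-a_3$. ∎

The three vectors $\omega^i$ can be optimized independently. Therefore

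$$\Psi(\mathbf p)\ge\sum_{i=1}^3\Big[\tfrac12e_i\cdot(p_i-p_{-i})+h_i(p_i+p_{-i})\Big].\tag{10}$$

The integral of the linear part is fixed by the boundary datum, because $\bar D\mathbf v(\bar\Omega)=\int_{\partial\Omega}\mathbf v^0\otimes n$. We have shown:

**Proposition 3.2.** *For $\mathbf v\in\mathcal S$, let $\psi_i=v_i+v_{-i}$ and $\bar D\psi_i=\bar Dv_i+\bar Dv_{-i}$. Then*

$$\bar J(\mathbf v)\ge4+8H+\sum_{i=1}^3\int_{\bar\Omega}h_i(\bar D\psi_i).\tag{11}$$

The term $i=3$ is $P(\psi_3)$.

## 4 The scalar problem

For $0\le\lambda\le\beta$ we consider, on graph sets, the energy

$$P_\lambda(A)=P(A)+2\lambda|S(A)|.$$

The film corresponds to $\lambda=0$. The other values will tell us where in $Q$ its gain over the cone is located.

### 4.1 A family of minimal graphs

Let $\Delta=\{0\le y\le x\le1\}$. A *rounded square* is a set $S\subset Q$ with the symmetries of the square such that

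$$S\cap\Delta=\{(x,y)\in\Delta:\ x\le a\}\cup\{a\le x\le b,\ 0\le y\le g(x)\}.$$

Here $0<a<b<1$, and $g:[a,b]\to[0,a]$ is a decreasing bijection whose inverse is $\sigma$-Lipschitz.

**Proposition 4.1.** *Let $0<H\le1$ and $0\le\lambda<\beta$. There is a Lipschitz function $f_\lambda:\bar Q\to[0,H]$ which has the symmetries of the square, equals $H$ on $\partial Q$, and vanishes exactly on a rounded square $S_\lambda$.*

*Its graph $\Sigma$ over the closure of $\Delta\setminus S_\lambda$ is a minimal surface. The upward normal $\nu$ maps $\Sigma$ homeomorphically onto $G\cap\{\nu_3\ge\frac12+\lambda\}$. It equals $\nu^*$ at $(1,1,H)$, and*

$$\nu_2=0\ \text{ on }\{y=0\},\qquad\nu_2=\nu_1+c\ \text{ on }\{x=y\},\qquad\nu_3=\tfrac12+\lambda\ \text{ on }\{z=0\}.\tag{12}$$

The proof is in Appendix A. We fix such a function for each $\lambda$ and write $A_\lambda=A_{f_\lambda}$. By (6), on $\Delta\setminus S_\lambda$ and away from the corner $(1,1)$,

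$$\partial_xf_\lambda>1,\qquad\partial_yf_\lambda\ge0,\qquad f_\lambda\le H-1+x .\tag{13}$$

### 4.2 Calibration by dilations

**Proposition 4.2.** *The set $A_\lambda$ minimizes $P_\lambda$ among graph sets. The set $A_0$ is the unique minimizer of $P$ among all sets.*

*Proof.* We work in the upper half $\Omega^+$ of $\Omega$. By (13), $x\,\partial_xf_\lambda+y\,\partial_yf_\lambda>f_\lambda$ except possibly at the corner. Hence each ray from the origin in the cone

$$W=\{0\le y\le x,\ 0\le z\le Hx\}$$

meets $\Sigma$ exactly once, and the dilates $t\Sigma$ foliate the interior of $W$ smoothly.

Extend $\nu$ to be constant along these rays, and put $\eta=\omega(\nu)$ in $W$. The leaves are minimal, so $\operatorname{div}\eta=0$. Above $W$ put $\eta=\kappa(x,y)e_3$, where $\kappa$ is the value of $\omega_3(\nu)-H\omega_1(\nu)$ at $(x,y,Hx)$. The normal component of $\eta$ is then continuous across $\{z=Hx\}$. By (6), $0\le\kappa<\beta$ off the diagonal.

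By (12), $\eta$ is tangent to the planes $\{y=0\}$ and $\{x=y\}$. Reflections therefore extend it to a piecewise continuous, divergence-free field $\eta:\Omega^+\to L$, with $\eta_3=\lambda$ on the floor $\{z=0\}$. For any set $A$ of finite perimeter, the Gauss–Green formula gives

$$\int_{\bar\Omega\cap\{z>0\}}h(\bar D\chi_A)\ \ge\ \int_{\bar\Omega\cap\{z>0\}}\eta\cdot\bar D\chi_A\ =\ \int_Q\kappa-\lambda\int_{\{z=0\}}\chi_A^+ .\tag{14}$$

Here $\chi_A^+$ is the upper trace. On the planes where $\eta$ jumps, only its normal component enters the middle integral. By (5), equality holds for $A_\lambda$. Adding the same inequality for the lower half proves both minimality statements.

Now let $\lambda=0$, and suppose that $A$ gives equality in (14). We work over the interior of $\Delta$.

Above $W$, the field $\eta$ is interior to $L$. Equality forces $D\chi_A=0$ there, no jump across $\{z=Hx\}$, and trace 1 on the top face. So the trace of $\chi_A$ on $\{z=Hx\}$ from inside $W$ is 1.

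In the interior of $W$, the only outer normal to $L$ at $\eta$ is $\nu$. Equality thus forces the trace on $\{x=1\}$ to vanish, and $D\chi_A$ to be parallel to $\nu$. Hence $\chi_A$ is constant along almost every curve $t\Sigma\cap\{y=\text{const}\}$. As $x$ increases, such a curve reaches $\{z=Hx\}$ if $t<1$, and $\{x=1\}$ if $t>1$. Thus $\chi_A=1$ on the leaves with $t<1$, and $\chi_A=0$ on those with $t>1$. This means that $A=A_0$. ∎

### 4.3 A lower bound in terms of the contact set

We write $S_\lambda^H$ when the height matters. Define

$$\rho_H=\int_0^\beta\chi_{S^H_\lambda}\,d\lambda .$$

**Lemma 4.3.**

1. *If $\lambda<\lambda'$ and $H\le H'$, then $S^{H'}_{\lambda'}\subset S^H_\lambda$. In particular, $\rho_H\ge\rho_1$.*
2. *$P(A_0)=8\beta-2\int_Q\rho_H$.*
3. *Every interior point of $S_0$ is interior to $S_\lambda$ for some $\lambda>0$.*
4. *If $H<1$, then $\rho_H>\rho_1$ almost everywhere near the origin.*

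*Proof.* 1. If $f$ is Lipschitz and equals $H$ on $\partial Q$, then

$$\tfrac12P_\lambda(A_f)=\int_Qh(\nabla f,1)-(\beta-\lambda)|\{f=0\}|.$$

Compare the minimizers $f$ and $f'$ with $\min(f,f')$ and $\max(f,f')$ respectively, and add. The gradient terms cancel, leaving $(\lambda'-\lambda)|S^{H'}_{\lambda'}\setminus S^H_\lambda|\le0$. Rounded squares are the closures of their interiors, so the inclusion follows.

2. The infimum $e(\lambda)$ of $P_\lambda$ over graph sets is concave and Lipschitz on $[0,\beta]$. By Proposition 4.2, $e'(\lambda)=2|S_\lambda|$ almost everywhere. Since $h(p)\ge\beta|p_3|$, vertical slicing gives

$$P_\beta(A)\ge8\beta .\tag{15}$$

Equality holds for $f=H\max(|x|,|y|)$. So $e(\beta)=8\beta$, and we integrate.

3. The functions $f_\lambda$ are uniformly Lipschitz. Any uniform limit as $\lambda\to0$ defines a minimizer of $P$, so $f_\lambda\to f_0$ uniformly. Suppose that $(x,y)\in\Delta$ and $(x+\varepsilon,y)\in S_0$. If $f_\lambda(x,y)>0$, then $f_\lambda(x+\varepsilon,y)\ge\varepsilon$ by (13). This is impossible once $\|f_\lambda-f_0\|_\infty<\varepsilon$.

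4. By (13), every $S^H_\lambda$ contains $[H-1,1-H]^2$, so $\rho_H=\beta$ there. For height 1, the Lipschitz constant of $f_\lambda$ tends to 1 as $\lambda\to\beta$, because $\nu_3\ge\frac12+\lambda$. Hence $S^1_\lambda$ shrinks to the origin, and $\rho_1<\beta$ away from the origin. ∎

The next argument is the classical construction of a variational mean curvature from nested minimizers [2], applied here to the contact term.

**Proposition 4.4.** *Every set $A\subset\Omega$ of finite perimeter satisfies*

$$P(A)\ge8\beta-2\int_{S(A)}\rho_H .\tag{16}$$

*If equality holds, then $A\subset A_0$ up to a null set.*

*Proof.* Let $C_0$ be the graph set given by Lemma 2.1. Put $\lambda_j=j\beta/N$, and $C_{j+1}=C_j\cap A_{\lambda_j}$ for $0\le j<N$. The functional $P_{\lambda_j}$ is submodular on graph sets and is minimized by $A_{\lambda_j}$. Hence $P_{\lambda_j}(C_{j+1})\le P_{\lambda_j}(C_j)$, and

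$$P_{\lambda_{j+1}}(C_{j+1})\le P_{\lambda_j}(C_j)+\frac{2\beta}N\,|S(A)\cap S_{\lambda_j}| .$$

We sum over $j$, apply (15) to $C_N$, and let $N\to\infty$. The Riemann sums converge by monotonicity, which proves (16).

Suppose that equality holds. Since $\rho_H$ vanishes outside $S_0$, applying (16) to $A\cap A_0$ gives $P(A\cap A_0)\ge P(A)$. By submodularity, $P(A\cup A_0)\le P(A_0)$. Proposition 4.2 then gives $A\cup A_0=A_0$. ∎

For a function $\psi$, let $\phi(x,y)=\operatorname{ess\,inf}_z\psi(x,y,z)$. The contact set of $\{\psi>t\}$ lies between $\{\phi>t\}$ and $\{\phi\ge t\}$. The coarea formula therefore turns (16) into

$$P(\psi)\ge8\beta-2\int_Q\rho_H\,\phi .\tag{17}$$

## 5 Coupling the three directions

For a rounded square $S$, let $T(S)$ be the set of points of $\mathbb R^3$ whose three projections on the coordinate planes lie in $S$.

**Lemma 5.1.** *Let $S$ be a rounded square. Let $\phi_1,\phi_2,\phi_3\in L^\infty(Q)$ satisfy*

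$$\phi_1(y,z)+\phi_2(x,z)+\phi_3(x,y)\le1\quad\text{a.e. in }(-1,1)^3 .\tag{18}$$

*Then $\int_S(\phi_1+\phi_2+\phi_3)\le|S|$. If equality holds, then (18) is an equality almost everywhere in $T(S)$.*

*Proof.* We construct a positive measure $\mu$ on $T(S)$ with two properties:

- each of its three planar projections is Lebesgue measure on $S$;
- it dominates a positive multiple of Lebesgue measure on $T(S)$.

This suffices. Indeed, $\mu$-almost every point projects to Lebesgue points of all three functions, and averaging over small cubes shows that (18) holds there. Both conclusions follow on integrating (18) against $\mu$.

The set $T(S)$ is the union of the cube $[-a,a]^3$ and six caps, such as

$$\{a<x\le b,\ \ |y|\le g(x),\ \ |z|\le g(x)\}.$$

Let $m_s$ be normalized arclength on the curve $|y|+|z|=s$. Both of its marginals are uniform on $[-s,s]$. On the cap above we set

$$\mu=dx\otimes\Big[\varepsilon\,dy\,dz+\big(2g(x)-4\varepsilon g(x)^2\big)\,m_{g(x)}\Big],$$

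with $0<\varepsilon<\frac12$, and we use symmetric copies on the other caps. The projection of this measure to the $(x,y)$ plane has density 1 on $\{a<x\le b,\ |y|\le g(x)\}$. The same holds in the $(x,z)$ plane. So all three projections are correct outside $[-a,a]^2$.

The two caps in the $x$ direction also project to the $(y,z)$ plane, inside $[-a,a]^2$. Planar Lebesgue measure equals $\int4s\,m_s\,ds$, and $g^{-1}$ is $\sigma$-Lipschitz. This projection therefore has a symmetric density bounded by $\sigma+2\varepsilon(b-a)$. By (8), the bound is at most $\frac15$ for small $\varepsilon$.

It remains to find a measure on $[-a,a]^3$ whose three projections have a prescribed symmetric density $r$, with $\frac45\le r\le1$. Let $r_1$ be the average of $r$ in one variable, and $r_0$ its full average. We use the standard inclusion–exclusion formula for such problems (compare [8]), and take the density

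$$\frac1{2a}\Big[r(x,y)+r(y,z)+r(x,z)-r_1(x)-r_1(y)-r_1(z)+r_0\Big].$$

Its integral in any one variable equals $r$ in the other two. The bracket is at least $4\cdot\frac45-3>0$. ∎

## 6 Proof of Theorem 1.1

### 6.1 The film is a minimizer

Let $\mathbf v\in\mathcal S$. If $H<1$, extend $\psi_1$ and $\psi_2$ by zero to the cube. This adds the constant $8\beta(1-H)$ to each of their scalar energies.

Let $\phi_i$ be the essential infimum of $\psi_i$ in the variable $x_i$. Since $\sum_i\psi_i=1$ in $\Omega$, these functions satisfy (18). We apply (17) with height $H$ to $\psi_3$, and with height 1 to $\psi_1$ and $\psi_2$. Then (11) becomes

$$\bar J(\mathbf v)\ge\sqrt2\,(4+8H)-2\int_Q(\rho_H-\rho_1)\,\phi_3-2\int_0^\beta\!\!\int_{S^1_\lambda}(\phi_1+\phi_2+\phi_3)\,d\lambda .$$

Lemmas 4.3 and 5.1 give

$$\bar J(\mathbf v)\ge\sqrt2\,(4+8H)-2\int_Q\rho_H .\tag{19}$$

Now take the partition (2) with $f=f_0$. It attains the boundary datum. Up to symmetry it has three kinds of interfaces. On each, we choose the $\omega^i$ so that the difference of the two adjacent vectors $\xi_l$ is the unit normal:

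- between $E_3$ and $E_{-3}$, any choice gives $\xi_3-\xi_{-3}=e_3$;
- between $E_1$ and $E_2$, the choice $\omega^1=\beta e_1$, $\omega^2=\beta e_2$ gives $\xi_1-\xi_2=c(e_1-e_2)$;
- on $\Sigma$, between $E_3$ and $E_1$, the choice $\omega^3=\omega(\nu)$, $\omega^1=\beta e_1$ gives $\xi_3-\xi_1=\nu$.

Thus (10) and (11) are equalities, and the chosen vectors are maximizers in the definition of the $h_i$.

In particular, $h_1(D\psi_1)=\beta|D_1\psi_1|$. By (13), almost every segment crossing $\Omega$ in the direction $e_1$ meets the boundary of $E_1\cup E_{-1}$ exactly twice. So the term $i=1$ in (11) equals $8\beta H$, and so does the term $i=2$. The term $i=3$ is $P(A_0)=8\beta-2\int\rho_H$. Therefore (19) is an equality, and the partition solves (1).

### 6.2 All the minimizers

When $H=1$, convex combinations of the three films are minimizers by convexity. Conversely, let $\mathbf v$ be any minimizer, for any $H\le1$. Every inequality used to obtain (19) is then an equality. In particular, (10) is an equality for the polar density $\mathbf p$ of $D\mathbf v$, at $|D\mathbf v|$-almost every point. Also, almost every level set of each $\psi_i$ gives equality in the corresponding version of (16).

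**Step 1. The $\psi_i$ are constant near the centre.** Let $T$ be the union of the interiors of the sets $T(S^1_\lambda)$, $\lambda>0$. It is open and star-shaped. By Lemma 4.3, it contains $\operatorname{int}(S^1_0)\times\{0\}$.

By Lemma 5.1, $\sum_i\phi_i=1$ almost everywhere in $T$. Since $\psi_i\ge\phi_i$, we have $\psi_i=\phi_i$ in $T\cap\Omega$. Hence $(p_i+p_{-i})\cdot e_i=0$ there, and the maximizers $\omega^i$ in (10) may be chosen orthogonal to $e_i$.

By Lemma 3.1(1), the vectors $(1+\varepsilon)\omega^i\pm\frac12e_i$ still define an element of $K$ for small $\varepsilon>0$. This contradicts equality in (10) unless $p_i+p_{-i}=0$ for all $i$. Thus

$$\psi_i=\phi_i=\theta_i\quad\text{in }T\cap\Omega,$$

for constants $\theta_i\ge0$ with sum 1.

**Step 2. The $\psi_i$ when $H=1$.** Let $\Pi_i$ be the double pyramid in which $|x_i|$ is the largest coordinate. Consider a level set $A=\{\psi_3>t\}$ giving equality in (16).

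If $t<\theta_3$, then $S(A)\supset S_0$. So $P(A)=P(A_0)$, and $A=A_0$.

If $t>\theta_3$, then $A\subset A_0\setminus T$. Hence $P(A)=8\beta$, and both traces of $A$ on $\{z=0\}$ vanish. Vertical slicing shows that each half of the cube contributes at least $4\beta$ to $P(A)$. Equality forces $h(\bar D\chi_A)=\beta\bar D_3\chi_A$ in the upper half. Thus the lateral trace of $A$ is zero, and by (7), $\chi_A$ is nondecreasing in the directions $e_3\pm e_1$ and $e_3\pm e_2$. From any point of the upper half outside $\bar\Pi_3$, one of these directions leads to a lateral face. The lower half is treated in the same way, so $A\subset\Pi_3$.

We conclude that $\psi_3=\theta_3\chi_{A_0}$ outside $\Pi_3$. The same argument applies to $\psi_1$ and $\psi_2$. Inside $\Pi_i$, the function $\psi_i$ is determined by the other two.

Let $\mathbf v^{(i)}$ be the film whose central square is orthogonal to $e_i$. By (13), its phases $\pm j$ lie in $\Pi_j$ for $j\ne i$. So the $\psi_i$ are exactly those of $\sum_i\theta_i\mathbf v^{(i)}$.

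**Step 3. The $\psi_i$ when $H<1$.** Equality requires $\phi_3=1$ almost everywhere on $\{\rho_H>\rho_1\}$. By Lemma 4.3(4), $\theta_3=1$, so $\theta_1=\theta_2=0$.

It follows that $\phi_3=1$ almost everywhere on $\{\rho_H>0\}$. Almost every level set of $\psi_3$ therefore minimizes $P$, and $\psi_3=\chi_{A_0}$. The extended functions $\psi_1$ and $\psi_2$ vanish in $T$, so the argument of Step 2 shows that they vanish outside $\Pi_1$ and $\Pi_2$ respectively. Hence the $\psi_i$ are those of the partition (2).

**Step 4. Separating opposite labels.** It remains to show that $v_{-i}=0$ in $\{x_i>0\}$. The statement with the opposite signs follows by symmetry.

In $\{x_i>0\}$, the maximizer $\omega^i$ in (10) can be chosen with $\omega^i\cdot e_i>0$, at $|D\mathbf v|$-almost every point. Indeed, Steps 2 and 3 have identified $D\psi_i$. On the curved sheets of $\mathbf v^{(i)}$, if that film occurs, we take the appropriate copy of $\omega(\nu)$, with $\nu$ interior to $G$. Everywhere else, Section 6.1 shows that $\beta e_i$ is a maximizer.

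The resulting $\xi$ attains the supremum defining $\Psi(\mathbf p)$. By Lemma 3.1(2), the only active constraint on $\xi_{-i}$ is $|\xi_{-i}-\xi_i|\le1$. Therefore $p_{-i}$ is parallel to $e_i$, and $v_{-i}$ depends only on $x_i$ in this half of $\Omega$.

Now $v_{-i}$ vanishes where $\psi_i=0$, and this set has positive area in every section $\{x_i=\text{const}\}$ of $\Omega$. Hence $v_{-i}=0$ in $\{x_i>0\}$. The theorem is proved. ∎

### 6.3 Proof of Corollary 1.2

A paired calibration exists for every minimizer of (1), by [6, Proposition 3.5].

Let $Z$ be as in the statement, with $\mathcal H^2(Z)<\infty$. Give each component of $\bar\Omega\setminus Z$ the label of the face which it meets, or an arbitrary label if it meets none. The phases have their boundaries in $Z$, so they have finite perimeter [1, Proposition 3.62]. The boundary datum is attained outside $Z$. This partition therefore satisfies $\bar J\le\mathcal H^2(Z)$, and Theorem 1.1 applies. ∎

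## A Construction of the curved sheet

We prove Proposition 4.1 by prescribing the Gauss map and the second fundamental form.

### A.1 A one-parameter family of surfaces

Let $G_\lambda=G\cap\{\nu_3\ge\frac12+\lambda\}$. It is a triangle bounded by circular arcs. Its vertices are:

- $\nu^*$, with angle $\gamma\pi=\arccos\sqrt{2/3}<\pi/2$;
- a point $\nu^a$ on $\{\nu_2=\nu_1+c\}$, with an angle $\gamma'\pi\in(0,\pi)$;
- a point $\nu^b$ on $\{\nu_2=0\}$, with angle $\pi/2$.

Let $\nu(\zeta)$ map the upper half-plane conformally or anticonformally onto the interior of $G_\lambda$, with

$$\nu(0)=\nu^b,\qquad\nu(1)=\nu^*,\qquad\nu(\infty)=\nu^a .$$

Write $|d\nu|=\ell\,|d\zeta|$. By Schwarz reflection, $\ell$ is smooth and positive on the open sides. At a finite prevertex $\zeta_0$ with angle $\alpha\pi$, it is comparable to $|\zeta-\zeta_0|^{\alpha-1}$. The same holds at infinity in the coordinate $1/\zeta$.

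For $0<m<1$ let

$$q(\zeta)=\zeta^{-1}(m-\zeta)^{-1/2}(1-\zeta)^{-3/2},$$

with the branch which is positive on $(0,m)$. Then $q$ is negative on $(-\infty,0)$, imaginary on $(m,1)$, and positive on $(1,\infty)$.

Conformality gives $\nu_{\bar\zeta\bar\zeta}=(\log\ell^2)_{\bar\zeta}\,\nu_{\bar\zeta}$. Hence $\nu_{\bar\zeta}/\ell^2$ is holomorphic, and it is also isotropic and orthogonal to $\nu$. The equation

$$X_\zeta=q\,\nu_{\bar\zeta}/\ell^2$$

therefore defines a conformal minimal immersion $X$ with normal $\nu$. It satisfies

$$dX\cdot d\nu=\operatorname{Re}(q\,d\zeta^2),\qquad|dX|=\frac{|q|}\ell\,|d\zeta| .$$

The exponents of $|dX|$ at $0$, $m$, $1$ and $\infty$ are $-\frac12$, $-\frac12$, $-\frac12-\gamma$ and $-\gamma'$. All exceed $-1$, so $X$ extends continuously to the closed half-plane, including $\infty$.

### A.2 The boundary curve

On the three real intervals where $q$ is real, we have $dX=(q/\ell^2)\,d\nu$. As $\zeta$ increases, the coordinates of $X$ therefore behave as follows.

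| Interval | Constant quantity | Strict monotonicity |
|---|---|---|
| $(-\infty,0)$ | $z$ | $x$ increases, $y$ decreases |
| $(0,m)$ | $y$ | $x$ and $z$ increase |
| $(1,\infty)$ | $x-y$ | $x$, $y$ and $z$ decrease |

Translate $X$ so that the three constants vanish. On $(m,1)$, the vector $dX$ is nonzero and orthogonal to both $\nu$ and $d\nu$, so it is parallel to $e_2$. It follows that

$$X(\infty)=(a,a,0),\quad X(0)=(b,0,0),\quad X(m)=(R,0,R'),\quad X(1)=(R,R,R'),$$

with $0<a<b<R$ and $R'>0$. On the first arc, $\nu_1dx+\nu_2dy=0$. Hence $|dx|\le\sigma|dy|$ there, by (8).

### A.3 Adjusting the height

The ratio $R'/R$ is continuous in $m$. Below, $C$ denotes positive constants independent of $m$.

As $m\to0$,

$$R'\le C\int_0^m\frac{dt}{\sqrt{t(m-t)}}=C\pi,\qquad R\ge a\ge\frac1C\int_0^1\frac{dt}{\sqrt{t(m+t)}}\to\infty .$$

So $R'/R\to0$.

As $m\to1$, the first arc has bounded length, so $b$ stays bounded. On $(0,1)$ the function $\nu_3-\nu_1$ increases. On $(\frac12,1)$ its derivative is comparable to $\ell\,|\nu-\nu^*|$, hence to $\ell\,(1-t)^\gamma$. Also $q(t)\ge(1-t)^{-2}$ on $(0,m)$. Therefore

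$$R'-R+b=\int_0^m\frac q{\ell^2}\,(\nu_3-\nu_1)'\,dt\ \ge\ \frac1C\int_{1/2}^m\frac{dt}{1-t}\to\infty .$$

So $R'/R>1$ for $m$ close to 1. For any $H\in(0,1]$ we can thus choose $m$ with $R'/R=H$. We then rescale so that $R=1$.

### A.4 The surface is a graph

Since $\nu_3\ge\frac12$, the vertical projection of $X$ is a local diffeomorphism in the interior, with a Jacobian of constant sign. By A.2, it maps the boundary injectively onto the Jordan curve bounding $\Delta\setminus S_\lambda$. Here $S_\lambda$ is the rounded square determined by the first arc. By the degree formula, the projection is a homeomorphism onto the closed region bounded by this curve.

The surface is therefore the graph of a function $f_\lambda$, with gradient $-(\nu_1,\nu_2)/\nu_3$. This gradient is bounded and continuous up to the boundary. The maximum principle gives $0<f_\lambda<H$ in the interior. We extend $f_\lambda$ by zero on $S_\lambda$, and then by the symmetries of the square. The conditions (12) hold by construction, which proves Proposition 4.1. ∎
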